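# Isotropic Decentralized Estimation at High SNR: The Optimal Message Length to First Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a parameter in $[-V,V]$ by a fusion center and $K$ sensors that all run the same randomized encoder. Luo and Xiao showed that about $\log(V/\sigma)$ bits from each sensor of noise level $\sigma$ bring the Mean Square Error (MSE) within a constant factor of that of the Best Linear Unbiased Estimator (BLUE). We determine how far this length can be reduced when $K$ is fixed and known, the noise standard deviations lie in a known range $[\sigma,A\sigma]$ with $A$ fixed, and $V/\sigma\to\infty$. The optimal length is $(c_K+o(1))\log(V/\sigma)$ for an explicit rational number $c_K$. We have $c_K=1$ exactly when $K\le5$, while $c_6=9/10$, $c_7=3/4$ and $Kc_K\to5.629\ldots$. The lower bound holds even for i.i.d. noise with a known distribution. The matching schemes need no knowledge of the noise distributions. Their MSE is within a constant factor of that of the BLUE for uncorrelated noises, and within a factor $1+\varepsilon$ for pairwise independent noises.

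## 1 Introduction

A sensor network is easiest to deploy when its nodes are interchangeable. They can then be loaded with a single program and need no addresses or individual assignments. A decentralized estimation scheme (DES) of this kind is called **isotropic**. The convenience has a cost in bandwidth. At high Signal to Noise Ratio (SNR) the observations share many leading digits. Distinguishable sensors can divide these digits among themselves, but interchangeable sensors can only toss coins to decide what to report. Occasionally the coins make their reports redundant, and a rare failure in a leading digit can dominate the MSE.

Isotropic schemes for unknown noise distributions were proposed by Luo [12] and extended to unequal variances by Luo and Xiao [13]. In [13], a sensor with observations in $[-W,W]$ and noise variance $\sigma_k^2$ sends $\lceil\log(W/\sigma_k)\rceil+1$ bits, and the MSE is at most $25/8$ times that of the BLUE. Every sensor repeats all the leading digits. With sensor-specific encoders and i.i.d. Gaussian noise, Cai and Wei [2] showed that $\log(V/\sigma)+O(K)$ bits *in total* attain the centralized order of MSE. Recent one-bit estimators for unknown distributions [11, 15] likewise use queries that differ between sensors and are known to the fusion center. Identical encoders have been studied for block source coding [3], for binary quantizer design [9] and for histogram aggregation [19]. To our knowledge, these works leave open whether an isotropic DES must repeat the leading digits as in [13], and how many bits it can save otherwise.

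In this paper we answer both questions for every fixed, known $K$, when the noise levels lie in a known range of bounded ratio. We prove that an isotropic DES with a constant loss factor needs $c_K\log(V/\sigma)-O(\log\log(V/\sigma))$ bits per sensor, where $c_K$ is defined in (2.3). We also construct a DES for every coefficient above $c_K$. The length used in [13] is therefore first-order optimal for up to five sensors, and for no larger number. For pairwise independent noises, the shorter messages are compatible with a loss factor of $1+\varepsilon$ in place of $25/8$. In the Gaussian model of [2], isotropy multiplies the required length by $Kc_K$, which tends to $5.629\ldots$.

Several ingredients come from earlier work. The entropy chain in the lower bound is the one used for priority encoding and multilevel diversity coding [1, 16]. The passage from a list to a confusable pair is in the spirit of Shannon, Gallager and Berlekamp [18]. Sending a random point together with the value of a polynomial is a familiar device [5, 10]. Our code is a layered form of Gabidulin codes [6] over a finite chain ring [7], and its error profile resembles anytime reliability [17]. The last stage uses the localization–refinement decomposition of [2] and the modulo quantizer of [4, 14].

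Section 2 gives the model and defines $c_K$. Section 3 proves the lower bound. Section 4 constructs the code, and Section 5 turns it into a universal DES. Section 6 concludes.

## 2 Problem Formulation

Sensor $k$ observes
$$x_k=\theta+n_k,\qquad k=1,\dots,K,\qquad \theta\in[-V,V].$$
The noises have mean zero and are uncorrelated. Their standard deviations satisfy
$$\sigma\le\sigma_k\le A\sigma, \tag{2.1}$$
where $0<\sigma\le V$ and $A\ge1$. They need not be bounded. The designer knows $K,V,\sigma$ and $A$, while $\sigma_k$ is known only to sensor $k$. The benchmark is the MSE of the BLUE [8],
$$D=\Big(\sum_{k=1}^K\sigma_k^{-2}\Big)^{-1}.$$

An **isotropic $b$-bit DES** consists of one message function $m$, taking at most $2^b$ values, and a fusion function $\Gamma$. The messages and the estimate are
$$M_k=m(x_k,\sigma_k,a_k),\qquad \bar\theta=\Gamma(M_1,\dots,M_K).$$
Here $a_1,\dots,a_K$ are i.i.d. local random variables, independent of the noises. The fusion center learns about them only through the messages. A DES is **universal** if it does not depend on the noise distributions. The bounded-noise scheme of [13] is isotropic and universal. Allowing variable lengths of at most $b$ bits amounts to replacing $b$ by $b+1$.

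Put
$$J=\Big\lfloor\frac{K-1}{3}\Big\rfloor,\qquad \kappa=\frac{K-\lfloor K/3\rfloor}{2}, \tag{2.2}$$
and define
$$c_K=\min\left\{1,\ \min_{1\le i\le J}\ \frac1{K-i}\Big(2+\frac{K-J}{\kappa}+\sum_{j=i+1}^{J}\frac1j\Big)\right\}, \tag{2.3}$$
with $c_K=1$ if $J=0$. Some values follow.

| $K$ | $1$–$5$ | $6$ | $7$ | $8$ | $9$ | $10$ | $20$ | $100$ |
|---|---|---|---|---|---|---|---|---|
| $c_K$ | $1$ | $9/10$ | $3/4$ | $9/14$ | $29/48$ | $29/54$ | $\approx0.272$ | $\approx0.056$ |

The appendix shows that $c_K<1$ for all $K\ge6$. It also shows that $Kc_K\to\lambda=5.629\ldots$, the root of $\lambda=5+\ln(\lambda/3)$ that exceeds $3$.

**Remark 2.1.** Some restriction such as (2.1) is needed for any coefficient below $1$. Take independent Gaussian noises with $\sigma_1=\sigma$ and $\sigma_2=\dots=\sigma_K=V$. The last $K-1$ observations carry at most $\frac12\log K$ bits about a uniformly distributed $\theta$. An MSE of $O(\sigma^2)$ then forces the first sensor to send $\log(V/\sigma)-O(1)$ bits.

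Throughout, $\log$ has base $2$. For integers $z,v\ge0$ we write $z^{[v]}=\lfloor z/2^v\rfloor$, and we abbreviate $(M_1,\dots,M_j)$ to $M^j$.

## 3 A Lower Bound for Isotropic Schemes

In this section the noises are i.i.d., and the DES may depend on their distribution. We also allow $m$ and $\Gamma$ to use a common random variable, independent of everything else. Given that variable and $\theta$, the messages are i.i.d., and this is the only property we use. Implied constants depend only on $K$.

**Theorem 3.1.** *For every $K$ there is a constant $C_K$ such that, for any i.i.d. noises and any $b\ge2$, every isotropic $b$-bit DES satisfies*
$$\sup_{|\theta|\le V}E(\bar\theta-\theta)^2\ \ge\ V^2\,2^{-2b/c_K}\,b^{-C_K}.$$
*In particular, an MSE of at most $\rho D$ for all $\theta$, with $\rho$ fixed, requires $b\ge c_K\log(V/\sigma)-O(\log\log(V/\sigma))$ as $V/\sigma\to\infty$.*

The fusion center may ignore messages, and $c_1=\dots=c_4=1$. We may therefore assume $K\ge4$.

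Fix an integer $L\ge b$ and suppose that
$$\sup_{|\theta|\le V}E(\bar\theta-\theta)^2\le V^24^{-L}. \tag{3.1}$$
We will deduce that $b\ge c_KL-O(\log L)$. Take $V2^{-L}$ as the unit of length and restrict $\theta$ to $\{0,\dots,2^L-1\}$. Fix a value of the common random variable for which the average MSE over these points is at most $1$.

### 3.1 Reduction to Uniformly Distributed Messages

Let $g=\lceil\log L\rceil+1$ and $R=(2b+2)^{K+1}$.

**Lemma 3.2.** *There exist a set $\Theta\subset\{0,\dots,2^L-1\}$ with $|\Theta|\ge2^L/(2b+2)$, an integer $s\ge0$, and sets $\mathcal A_\theta$ of exactly $S=2^s$ messages each, with the following properties.*

*(a) If $\theta,\theta'\in\Theta$ and $\theta^{[v-1]}\ne\theta'^{[v-1]}$, then $|\theta-\theta'|\ge2^{v-1-g}$.*

*(b) If $\theta$ is uniform on $\Theta$ and, given $\theta$, the messages are i.i.d. uniform on $\mathcal A_\theta$, then $E(\Gamma(M^K)-\theta)^2\le R$.*

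**Proof.** Discard the integers whose $L$-digit binary expansion contains $g$ consecutive zeros. They form a fraction at most $L2^{-g}\le1/2$. Suppose two remaining integers have their highest differing digit in position $e\ge v-1$. If $e\ge g$, the larger one has another $1$ in the next $g$ positions, so they differ by at least $2^{e-g}$. If $e<g$, this bound is trivial. This proves (a).

For each remaining $\theta$, order the message probabilities as $p_1\ge p_2\ge\cdots$. Since $\sum_{r\le2^b}1/r\le b+1$, some $r$ satisfies $rp_r\ge1/(b+1)$. Let $2^s\le r<2^{s+1}$, and let $\mathcal A_\theta$ consist of the $2^s$ likeliest messages. The uniform distribution on $\mathcal A_\theta$ is pointwise at most $2b+2$ times the true message distribution.

Let $\Theta$ consist of those $\theta$ that share the most frequent of the $b+1$ possible values of $s$. The MSE in (b) is then at most $(2b+2)^K2^L/|\Theta|\le R$. $\square$

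For the rest of the section we work in the model of part (b). Since $H(\theta)\ge L-\log(2b+2)$,
$$H(\theta^{[v]}\mid\theta^{[v']})\ge v'-v-O(\log L),\qquad 0\le v\le v'\le L. \tag{3.2}$$

### 3.2 Two Consequences of a Small MSE

The first consequence comes from the event that several sensors send the same message. Define $v_0=L$ and
$$v_j=\min\{L,\lceil (K-j)s/2\rceil\},\qquad 1\le j\le J.$$

**Lemma 3.3.** *For $1\le j\le J$, we have $H(\theta^{[v_j]}\mid M^j)=O(\log L)$.*

**Proof.** We may assume $v_j<L$, so that $S^{K-j}\le4^{v_j}$. Given $(\theta,M^j)$, the event $M_j=M_{j+1}=\dots=M_K$ has probability $S^{-(K-j)}$. Hence $\hat\theta=\Gamma(M_1,\dots,M_j,M_j,\dots,M_j)$ has MSE at most $R4^{v_j}$. The integer $\theta^{[v_j]}-\lfloor\hat\theta/2^{v_j}\rfloor$ thus has second moment at most $2R+2$. Its entropy is therefore $O(\log R)=O(\log L)$. $\square$

The second consequence comes from the event that several sensors send messages shared by two distant parameters. It shows that a third of the messages must already reveal most of $\theta$.

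**Lemma 3.4.** *Let $j=\lfloor K/3\rfloor$. For every integer $0\le u\le L$,*
$$\frac1j\,I(\theta;M^j\mid\theta^{[u]})\ge\frac u\kappa-O(\log L).$$

**Proof.** Put $\gamma=1-2j/(K-j)=1-j/\kappa$, which lies in $[0,1)$. For $0\le v\le L$ define the list
$$\mathcal L_v=\{\theta'\in\Theta:\ \theta'^{[v]}=\theta^{[v]},\ \ M_1,\dots,M_j\in\mathcal A_{\theta'}\},\qquad \ell_v=|\mathcal L_v|.$$
The lists increase with $v$, and $\ell_0=1$. Given $(\theta^{[v]},M^j)$, the parameter is uniform on $\mathcal L_v$. By (3.2), it suffices to prove
$$E\log\ell_u\le\gamma u+O(\log L). \tag{3.3}$$

Fix $v\ge1$. Draw $\theta'$ uniformly from $\mathcal L_v$, and put $\omega=|\mathcal A_\theta\cap\mathcal A_{\theta'}|/S$. Let $\mathcal C$ be the event that $M_{j+1},\dots,M_K\in\mathcal A_{\theta'}$. Given $(\theta,\theta',M^j)$, it has probability $\omega^{K-j}$.

Each outcome $(\theta,\theta',M^K)$ in $\mathcal C$ has probability $1/(|\Theta|S^K\ell_v)$, which is unchanged when $\theta$ and $\theta'$ are exchanged. Therefore
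$$R\ge\tfrac12E\big[\big((\Gamma-\theta)^2+(\Gamma-\theta')^2\big)1_{\mathcal C}\big]\ge\tfrac14E\big[\omega^{K-j}(\theta-\theta')^2\big]. \tag{3.4}$$

We also have
$$P\big(\omega^j<L^{-3}2^{-v}\ell_v\big)\le L^{-3}. \tag{3.5}$$
To see this, fix $\theta$ and one of the at most $2^v$ candidates for $\theta'$. The candidate belongs to $\mathcal L_v$ with probability $\omega^j$. If it does, and the inequality in (3.5) holds, it is drawn with probability $1/\ell_v<L^{-3}2^{-v}\omega^{-j}$. Summing over the candidates gives (3.5).

Let $B=16R\,4^gL^6$, and let $\mathcal E_v$ be the event
$$\ell_v>B2^{\gamma v}\quad\text{and}\quad \ell_{v-1}<(1-1/L)\ell_v.$$
Given $\mathcal E_v$, we have $\theta'\notin\mathcal L_{v-1}$ with probability at least $1/L$. In that case $|\theta-\theta'|\ge2^{v-1-g}$ by Lemma 3.2(a). If in addition the event in (3.5) fails, then $(1-\gamma)(K-j)/j=2$ gives
$$\omega^{K-j}(\theta-\theta')^2\ge(BL^{-3})^{(K-j)/j}\,4^{-v}\,4^{v-1-g}\ge4RL^3.$$
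By (3.4) and Markov's inequality, this has probability at most $L^{-3}$. Thus $P(\mathcal E_v)/L\le2L^{-3}$, and so $P(\bigcup_{v=1}^L\mathcal E_v)\le2/L$.

Suppose that no $\mathcal E_v$ occurs. Let $v\le u$ be the largest index with $\ell_v\le B2^{\gamma v}$. It exists because $\ell_0=1$. Each step from $v$ up to $u$ multiplies the list size by at most $(1-1/L)^{-1}$, so $\ell_u\le4B2^{\gamma u}$. In all cases $\log\ell_u\le L$. Hence $E\log\ell_u\le\gamma u+\log(4B)+2$, which is (3.3). $\square$

### 3.3 Proof of Theorem 3.1

Write $T_j=\theta^{[v_j]}$ and $G_j=H(M^j\mid T_j)/j$ for $1\le j\le J$. Put $T_0=0$ and $G_0=H(M_1)\le b$.

The messages are exchangeable given any function $T$ of $\theta$, so $H(M^j\mid T)/j$ is nonincreasing in $j$. Moreover, $T_{j-1}$ is a function of $T_j$. By (3.2) and Lemma 3.3,
$$G_{j-1}\ge\frac{H(M^j\mid T_{j-1})}{j}=G_j+\frac{I(T_j;M^j\mid T_{j-1})}{j}\ge G_j+\frac{v_{j-1}-v_j}{j}-O(\log L).$$
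For $j=\lfloor K/3\rfloor\ge J$, Lemma 3.4 gives
$$G_J\ge\frac{H(M^j\mid T_J)}{j}=s+\frac{I(\theta;M^j\mid T_J)}{j}\ge s+\frac{v_J}{\kappa}-O(\log L).$$
Adding these inequalities yields $b\ge L\varphi(s/L)-O(\log L)$, where
$$\varphi(x)=x+\sum_{j=1}^J\frac{\psi_{j-1}(x)-\psi_j(x)}{j}+\frac{\psi_J(x)}{\kappa},$$
with $\psi_0=1$ and $\psi_j(x)=\min\{1,(K-j)x/2\}$ for $j\ge1$.

The function $\varphi$ is continuous and piecewise linear on $[0,\infty)$. Its breakpoints are $2/(K-i)$ for $1\le i\le J$, and it increases beyond the last one. We have $\varphi(0)=1$, and $\varphi(2/(K-i))$ is the $i$-th expression in (2.3). Hence $\min\varphi=c_K$.

We have shown that (3.1) with $L\ge b$ implies $b\ge c_KL-C\log L$, where $C$ depends only on $K$. Now take $L=\lceil(b+C'\log b)/c_K\rceil$. Then $L\le b(2+C')/c_K$, so
$$c_KL-C\log L\ge b+(C'-C)\log b-C\log\frac{2+C'}{c_K}.$$
For a sufficiently large $C'$, the right side exceeds $b$ for all $b\ge2$. Thus (3.1) fails for this $L$, which proves the theorem. $\square$

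## 4 A Layered Code with Random Labels

In this section $K\ge6$. A noiseless example shows where the saving comes from. Let $K=6$, and identify an $L$-bit integer with a line over a field of size $2^{L/2}$. Each sensor picks one of $2^{2L/5}$ abscissas at random and sends it together with the ordinate, using $9L/10$ bits. Decoding fails only if all six abscissas coincide. This has probability $4^{-L}$, so the MSE is at most $1$.

Two further features are needed in general. Lemma 3.3 requires the more significant digits to be decodable from fewer messages. The code must also tolerate the fact that the sensors encode different numbers.

### 4.1 Construction

Let $i$ attain the inner minimum in (2.3). From (2.2),
$$J<\kappa\le J+1,\qquad K-J\ge2\kappa,\qquad K-J\ge5.$$
Choose a rational $q>1$ such that $\kappa'=\kappa/q>J$. Choose an integer $w>K^2$ so large that
$$\beta=2q(1-K^2/w)>2.$$
Let $N$ be a positive integer for which $N/j$ ($1\le j\le J$), $(K-J)N/\kappa'$ and $\nu=2qN$ are all integers. The admissible $N$ are the multiples of a constant depending only on $K$ and $q$.

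We define a sequence $d_0,\dots,d_{\mu-1}$ in two parts.

- For $j=i+1,\dots,J$ in increasing order, take $N/j$ terms equal to $j$.
- Append the terms $\lfloor\kappa'e\rfloor-\lfloor\kappa'(e-1)\rfloor$ for $e=1,\dots,(K-J)N/\kappa'$. They lie in $\{J,J+1\}$ and sum to $(K-J)N$.

Put $u_l=w\sum_{e\ge l}d_e$, so that $u_0=(K-i)Nw$ and $u_\mu=0$. The definition gives
$$u_l-u_{l+h}\le w(\kappa'h+1),\qquad u_l\le(K-d_l+1)Nw,\qquad K-d_l+1\ge2q\kappa'. \tag{4.1}$$

Let $\mathbb F$ be the field with $2^w$ elements, identified $\mathbb F_2$-linearly with the $w$-bit strings. For $0\le z<2^{u_0}$, *block $l$* of $z$ consists of its binary digits in positions $u_{l+1},\dots,u_l-1$. Read this block as $d_l$ field elements $\zeta_0,\dots,\zeta_{d_l-1}$, and set
$$P_l^z(X)=\sum_{e<d_l}\zeta_eX^{2^e}.$$
This is an $\mathbb F_2$-linear map of $\mathbb F$. Adding two such polynomials corresponds to taking the exclusive or ($\oplus$) of the blocks.

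The codeword $\chi(z,a)$ has three parts.

- The **label** is $a=(a(0),\dots,a(\nu-1))$, uniform on $\mathbb F^\nu$. We set $a(e)=0$ for $e\ge\nu$.
- The **checks** are $f_e=\sum_{l\le e}P_l^z(a(e-l))$, for $0\le e<\mu$.
- The **tag** of block $l$ is the pair $\big(x\bmod3,\ (x\oplus(x+1))\bmod2^{wd_l}\big)$, where $x=z^{[u_{l+1}]}$.

The second entry of a tag equals $2^e-1$ for some $1\le e\le wd_l$, so a tag takes at most $3wK$ values. The length of $\chi$ is therefore at most
$$\Big(1+\frac{\lceil\log(3wK)\rceil}{w}\Big)\frac{u_0}{K-i}\Big(2q+\frac{q(K-J)}{\kappa}+\sum_{j=i+1}^J\frac1j\Big). \tag{4.2}$$
Given $c>c_K$, this is at most $cu_0$ if we take $q$ close to $1$ and then $w$ large.

### 4.2 The Ambiguity Left by the Codewords

The tags account for carries between nearby numbers.

**Lemma 4.1.** *If $|z-z'|\le2^{u_{l+1}}$, then $P_l^z+P_l^{z'}$ is determined by the tags of block $l$ of $z$ and $z'$.*

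**Proof.** The integers $z^{[u_{l+1}]}$ and $z'^{[u_{l+1}]}$ differ by at most $1$, so their residues modulo $3$ determine their difference. If they are equal, so are the blocks. Otherwise the exclusive or of the blocks is the second tag entry of the smaller integer. $\square$

Let $I\subset\{1,\dots,K\}$ and $\Delta\ge1$. Fix integers $(z_k)_{k\in I}$ in $[0,2^{u_0})$ of diameter at most $\Delta$, and draw independent labels $a_k$. Consider all families of integers $(y_k)_{k\in I}$ in the same range, also of diameter at most $\Delta$, such that
$$\chi(y_k,a_k)=\chi(z_k,a_k)\quad\text{for all }k\in I.$$
Let $Z_I(\Delta)$ be the largest value of $|y_k-z_k|$ over these families and over $k\in I$.

**Lemma 4.2.** *Let $\beta_I=\beta$ if $|I|=K$, and $\beta_I=\beta/2$ if $|I|=K-2$. In either case, for $0<p<\beta_I$,*
$$E\,Z_I(\Delta)^p\le C\Delta^p,$$
*where $C$ depends only on $K,q,w$ and $p$.*

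**Proof.** Let $l^*\le\mu$ be the largest index with $2^{u_{l^*}}\ge\Delta$, or $0$ if there is none. Then $2^{u_{l^*}}\le2^{wK}\Delta$.

Take a family $(y_k)$ as above. For $l<l^*$ and $k,k'\in I$, Lemma 4.1 gives
$$P_l^{y_k}+P_l^{y_{k'}}=P_l^{z_k}+P_l^{z_{k'}}.$$
Hence $Q_l=P_l^{y_k}+P_l^{z_k}$ does not depend on $k$. If $Q_l=0$ for all $l<l^*$, then $|y_k-z_k|<2^{u_{l^*}}$ for all $k\in I$. Otherwise let $l<l^*$ be the first index with $Q_l\ne0$. Then $|y_k-z_k|<2^{u_l}$, and we show that the labels must be degenerate.

Put $h=\min\{l^*-l,\nu\}$. Regard $\mathcal M=\mathbb F[t]/(t^h)$ as a free module of rank $w$ over $\mathcal R=\mathbb F_2[t]/(t^h)$. Let each $Q_{l+e}$ act on $\mathcal M$ coefficientwise, and define
$$Q=\sum_{e<h}t^eQ_{l+e},\qquad \bar a_k=\sum_{e<h}a_k(e)t^e.$$
The map $Q$ is $\mathcal R$-linear. Equality of the checks $f_l,\dots,f_{l+h-1}$ says exactly that $Q\bar a_k=0$ for all $k\in I$.

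Modulo $t$, the map $Q$ is the nonzero polynomial $Q_l$. This polynomial has at most $2^{d_l-1}$ roots, so its kernel has dimension at most $d_l-1$ over $\mathbb F_2$. The Smith normal form of $Q$ over $\mathcal R$ therefore has at most $d_l-1$ diagonal entries that are not units. Every ideal of $\mathcal R$ is principal, so $\ker Q$ can be generated by $d_l-1$ elements.

Let $\mathcal D_l$ be the event that the $\bar a_k$, $k\in I$, all lie in some submodule generated by $d_l-1$ elements. This event involves only the labels, and we have shown that
$$Z_I(\Delta)^p\le2^{pu_{l^*}}+\sum_{l<l^*}2^{pu_l}1_{\mathcal D_l}. \tag{4.3}$$
Since $h\le\nu$, the $\bar a_k$ are independent and uniform on $\mathcal M$. Counting the choices of generators and coefficients gives
$$P(\mathcal D_l)\le\frac{|\mathcal M|^{d_l-1}|\mathcal R|^{(d_l-1)|I|}}{|\mathcal M|^{|I|}}\le2^{-h[w(|I|-d_l+1)-K^2]}.$$
For $|I|=K$, the bracket is at least $(1-K^2/w)\,w(K-d_l+1)$. For $|I|=K-2$ it is at least half of this, because $K-d_l+1\ge4$. Furthermore,
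$$hw(K-d_l+1)\ge2q(u_l-u_{l^*}-w).$$
When $h=l^*-l$, this follows from the first and third inequalities in (4.1). When $h=\nu=2qN$, it follows from the second. Consequently
$$P(\mathcal D_l)\le2^{-\beta_I(u_l-u_{l^*}-w)}.$$
The numbers $u_l-u_{l^*}$, $l<l^*$, are distinct positive integers. So (4.3) yields
$$E\,Z_I(\Delta)^p\le2^{pu_{l^*}}\Big(1+2^{\beta_Iw}\sum_{e\ge1}2^{-(\beta_I-p)e}\Big)\le C\Delta^p.\qquad\square$$

## 5 A Universal Isotropic DES

We normalize $\sigma=1$, so that $D\ge1/K$. Let $K\ge6$ and $c>c_K$. Choose $q$ and $w$ so that (4.2) is at most $cu_0$. Take the smallest admissible $N$ with $u_0\ge\log(2V+1)$, so that $u_0=\log V+O(1)$.

The scheme has three more parameters: $\delta\in(0,1]$ and integers $r\ge3$, $T\ge1$. Below, $C$ denotes constants that may depend on $K,A,q,w$, but not on $V,\delta,r,T$ or the noise distributions.

### 5.1 The Scheme

For a vector $y$ of $K$ integers, let $\Delta_0(y)$ be its diameter. Let $\Delta_1(y)$ be the smallest diameter of $K-1$ of its coordinates, and put
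$$\Phi(y)=1+\Delta_1(y)+\delta\Delta_0(y).$$
Write $y_{(2)}$ for the second smallest coordinate. It lies in the convex hull of any $K-1$ coordinates.

- **Sensor $k$** projects $x_k$ onto $[-V,V]$, adds $V$, and rounds down to an integer $z_k$. It draws a label $a_k$ and sends $\chi(z_k,a_k)$. It also sends $x_k^\circ\bmod2rT$, where $x_k^\circ$ is $x_k$ rounded to the nearest multiple of $1/T$. Finally, it sends $\sigma_k^{-2}$ rounded up to a multiple of $1/T$.
- **The fusion center** selects an integer vector $y\in[0,2^{u_0})^K$ that minimizes $\Phi$ subject to $\chi(y_k,a_k)=\chi(z_k,a_k)$ for all $k$. Its preliminary estimate is $\tilde\theta=y_{(2)}-V$. It then finds the number $\hat x_k\in(\tilde\theta-rT,\tilde\theta+rT]$ congruent to $x_k^\circ$ modulo $2rT$, and outputs
$$\bar\theta=\sum_{k=1}^K\pi_k\hat x_k,$$
where the $\pi_k$ are the received inverse variances normalized to sum to $1$.

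The message length is at most $c\log V+C+\log(2rT^3)$. Rounding multiplies each $\sigma_k^{-2}$ by a factor in $[1,1+A^2/T]$. Hence
$$\sum_k\pi_k^2\sigma_k^2\le(1+A^2/T)^2D\le D+C/T. \tag{5.1}$$

### 5.2 Performance

The small weight $\delta$ in $\Phi$ limits the influence of a single outlier on $\tilde\theta$. This is why no moment beyond the second is needed.

**Lemma 5.1.** *Let $\xi=|\tilde\theta-\theta|$. Under any dependence among the noises, $E\xi^2\le C\delta^{-2}$. There are also constants $\alpha>0$ and $p>2$, depending only on $\beta$, such that for pairwise independent noises*
$$E\big[\xi^21_{\{\xi>T\}}\big]\le C\delta^{2\alpha}+C\delta^{-p}T^{2-p}.$$

**Proof.** Condition on the noises and put $F=\Phi(z)$. The vector $z$ is feasible, so $\Phi(y)\le F$. Thus both $y$ and $z$ have diameter at most $F/\delta$, and each has $K-1$ coordinates of diameter at most $F$. These two index sets contain a common set of size $K-2$. For $k$ in that set, $|y_{(2)}-y_k|\le F$ and $|z_{(2)}-z_k|\le F$. Therefore
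$$|y_{(2)}-z_{(2)}|\le2F+\min\{Z,Z'\}.$$
Here $Z=Z_{\{1,\dots,K\}}(F/\delta)$, and $Z'$ is the maximum of $Z_I(F)$ over the sets $I$ of size $K-2$ on which $z$ has diameter at most $F$.

Fix $p_0\in(2,\min\{\beta,3\})$. Choose $\alpha\in(0,1)$ so small that the number $p$ defined by $1/p=(1-\alpha)/p_0+\alpha$ exceeds $2$. Note that $p<3$. With norms taken over the labels, Lemma 4.2 gives $\|Z\|_{p_0}\le CF/\delta$ and $\|Z'\|_1\le CF$. By Hölder's inequality,
$$\|\min\{Z,Z'\}\|_p\le\|Z\|_{p_0}^{1-\alpha}\|Z'\|_1^{\alpha}\le C\delta^{\alpha-1}F.$$

Let $\eta_1\ge\eta_2$ be the two largest of the numbers $1+|n_k|$. Since $|z_k-V-\theta|\le1+|n_k|$, we have $F\le3\eta_2+2\delta\eta_1$ and $|z_{(2)}-V-\theta|\le\eta_2$. Hence
$$E[\xi^p\mid n_1,\dots,n_K]^{1/p}\le C(\delta^\alpha\eta_1+\delta^{-1}\eta_2). \tag{5.2}$$
The first claim follows, because $E\eta_1^2\le K(1+A)^2$.

For pairwise independent noises, $P(\eta_2>x)\le K^2(1+A)^4x^{-4}$, so $E\eta_2^p\le C$. Split $\xi=\xi_1+\xi_2$ in proportion to the two terms on the right of (5.2). Then $E\xi_1^2\le C\delta^{2\alpha}$ and $E\xi_2^p\le C\delta^{-p}$. The second claim follows from
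$$\xi^21_{\{\xi>T\}}\le4\xi_1^2+4\xi_2^21_{\{\xi_2>T/2\}}.\qquad\square$$

**Theorem 5.2.** *Let $K\ge1$, $A\ge1$, $c>c_K$ and $\varepsilon>0$. There is a constant $C_0=C_0(K,A,c,\varepsilon)$ with the following property. For every $V\ge\sigma$, some universal isotropic DES uses at most $c\log(V/\sigma)+C_0$ bits per sensor and, for all $|\theta|\le V$ and all zero-mean noises obeying (2.1), satisfies*

*(a) $E(\bar\theta-\theta)^2\le C_0D$ if the noises are uncorrelated;*

*(b) $E(\bar\theta-\theta)^2\le(1+\varepsilon)D$ if the noises are pairwise independent.*

**Proof.** First let $K\ge6$. We always have $|\bar\theta-\theta|\le\xi+rT$. So Lemma 5.1 gives (a) for any fixed $\delta,r,T$.

For (b), put $\tau=(r-2)T$, $\varrho=(r+1)/(r-2)\le4$ and $B_k=1_{\{|n_k|>\tau\}}$. Suppose $\xi\le T$. If $B_k=0$, then $|x_k^\circ-\tilde\theta|<rT$, so $\hat x_k=x_k^\circ$. If $B_k=1$, then $|\hat x_k-\theta|\le(r+1)T=\varrho\tau$. Thus, when $\xi\le T$,
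$$|\bar\theta-\theta|\le|X|+Y+\frac1T,\qquad X=\sum_k\pi_kn_k(1-B_k),\qquad Y=\varrho\tau\sum_k\pi_kB_k.$$
We have $EB_k\le A^2/\tau^2$ and $|E[n_k(1-B_k)]|=|E[n_kB_k]|\le A^2/\tau$. Pairwise independence gives
$$\begin{aligned}
EX^2&\le\sum_k\pi_k^2E[n_k^2(1-B_k)]+A^4/\tau^2,\\
EY^2&\le\varrho^2\sum_k\pi_k^2E[n_k^2B_k]+\varrho^2A^4/\tau^2,\\
E|X|Y&\le\varrho A^3/\tau.
\end{aligned}$$
In the last line, the diagonal terms vanish because $B_k(1-B_k)=0$.

When $\xi>T$ we have $|\bar\theta-\theta|\le(r+1)\xi$. Combining these bounds with (5.1) and Lemma 5.1, we obtain
$$E(\bar\theta-\theta)^2\le\varrho^2D+\frac CT+C(r+1)^2\big(\delta^{2\alpha}+\delta^{-p}T^{2-p}\big).$$
Choose $r$ large, then $\delta$ small, then $T$ large. Since $D\ge1/K$, the right side becomes at most $(1+\varepsilon)D$. None of these choices depends on $V$.

For $K\le5$ we have $c_K=1$, and no coding is needed. Each sensor projects $x_k$ onto $[-V-T,V+T]$ and rounds it to a multiple of $1/T$. It sends the result and its rounded inverse variance, using $\log V+O(\log(2T))$ bits. The fusion center averages with the weights $\pi_k$. After projection, the noise is at most $|n_k|$ in absolute value, and its mean is at most $A^2/T$ in absolute value. So the MSE is always at most $(A+1)^2$. Under pairwise independence it is at most $D+C/T$ by (5.1), and we take $T$ large. $\square$

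Applying Theorem 3.1 to i.i.d. Gaussian noises of variance $\sigma^2$, we obtain the following characterization.

**Corollary 5.3.** *Fix $K$, $A$ and $\rho>1$. Let $b^*$ be the least message length of an isotropic DES whose MSE is at most $\rho D$ for all $|\theta|\le V$ and all pairwise independent zero-mean noises obeying (2.1). Then*
$$\lim_{V/\sigma\to\infty}\frac{b^*}{\log(V/\sigma)}=c_K.$$
*For uncorrelated noises, $c_K$ is the infimum of the coefficients $c$ for which $c\log(V/\sigma)+O(1)$ bits allow a loss factor that stays bounded as $V/\sigma\to\infty$.*

## 6 Conclusion

We have found the first-order message length that a fixed number of interchangeable sensors of comparable quality need in order to match the BLUE at high SNR. Repeating all the leading digits, as Luo and Xiao do, is first-order optimal for up to five sensors. Larger networks need only the fraction $c_K\sim5.629/K$ of those bits, and no isotropic scheme can use a smaller fraction, even when the noise distribution is known.

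The scheme of [13] keeps advantages that ours lacks. It is unbiased, its fusion rule is linear, and it needs neither the value of $K$ nor a bound on the ratio of the variances. Our fusion rule is an exhaustive search, and we have not tried to make $C_0$ small. We leave open efficient decoding, the second-order term in the message length, and the case where $K$ grows with the SNR.

## Appendix: Properties of $c_K$

By (2.2), $(K-J)/\kappa$ equals $2+3/K$ if $3$ divides $K$, and equals $2$ otherwise. For $K=4$ and $K=5$, the inner minimum in (2.3) is $4/3$ and $1$ respectively. For $K\ge6$, the choice $i=J$ gives $c_K\le4.5/(K-J)\le9/10$.

Now let $K\to\infty$ and put $x=i/K$. Uniformly for $x$ bounded away from $0$, the $i$-th expression in (2.3), multiplied by $K$, equals $f(x)+o(1)$, where
$$f(x)=\frac{4-\ln(3x)}{1-x},\qquad 0<x\le\frac13.$$
Values of $x$ near $0$ do not affect the minimum, because the harmonic sum is at least $\ln\frac{J+1}{i+1}$. Hence $Kc_K\to\min f$.

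The derivative $f'$ has the sign of $5-1/x-\ln(3x)$, which increases from $-\infty$ to $2$ on $(0,1/3]$. Its unique zero is $x=1/\lambda$, where $\lambda=5+\ln(\lambda/3)$. At that point $f=(\lambda-1)/(1-1/\lambda)=\lambda$. $\square$

## References

[1] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority Encoding Transmission," *IEEE Transactions on Information Theory*, Vol. 42, 1996.

[2] T. T. Cai and H. Wei, "Distributed Gaussian Mean Estimation under Communication Constraints: Optimal Rates and Communication-Efficient Algorithms," *Journal of Machine Learning Research*, Vol. 25, 2024.

[3] J. Chen and T. Berger, "Robust Distributed Source Coding," *IEEE Transactions on Information Theory*, Vol. 54, 2008.

[4] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh, "New Bounds for Distributed Mean Estimation and Variance Reduction," *International Conference on Learning Representations*, 2021.

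[5] D. Dean, M. Franklin and A. Stubblefield, "An Algebraic Approach to IP Traceback," *ACM Transactions on Information and System Security*, Vol. 5, 2002.

[6] E. M. Gabidulin, "Theory of Codes with Maximum Rank Distance," *Problems of Information Transmission*, Vol. 21, 1985.

[7] H. T. Kamche and C. Mouaha, "Rank-Metric Codes over Finite Principal Ideal Rings and Applications," *IEEE Transactions on Information Theory*, Vol. 65, 2019.

[8] S. M. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*, Prentice Hall, 1993.

[9] S. Kar, H. Chen and P. K. Varshney, "Optimal Identical Binary Quantizer Design for Distributed Estimation," *IEEE Transactions on Signal Processing*, Vol. 60, 2012.

[10] R. Kötter and F. R. Kschischang, "Coding for Errors and Erasures in Random Network Coding," *IEEE Transactions on Information Theory*, Vol. 54, 2008.

[11] I. Lau and J. Scarlett, "Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample-Interval Tradeoff," arXiv:2609.08564, 2026.

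[12] Z.-Q. Luo, "An Isotropic Universal Decentralized Estimation Scheme for a Bandwidth Constrained Ad Hoc Sensor Network," *IEEE Journal on Selected Areas in Communications*, Vol. 23, 2005.

[13] Z.-Q. Luo and J.-J. Xiao, "Decentralized Estimation in an Inhomogeneous Sensing Environment," *IEEE Transactions on Information Theory*, Vol. 51, 2005.

[14] P. Mayekar, A. T. Suresh and H. Tyagi, "Wyner-Ziv Estimators: Efficient Distributed Mean Estimation with Side Information," arXiv:2011.12160, 2020.

[15] Y. Miao, "Universal Refinement without Interaction: Order-Optimal 1-Bit Mean Estimation," arXiv:2607.24358, 2026.

[16] J. R. Roche, R. W. Yeung and K. P. Hau, "Symmetrical Multilevel Diversity Coding," *IEEE Transactions on Information Theory*, Vol. 43, 1997.

[17] A. Sahai and S. Mitter, "The Necessity and Sufficiency of Anytime Capacity for Stabilization of a Linear System over a Noisy Communication Link, Part I: Scalar Systems," *IEEE Transactions on Information Theory*, Vol. 52, 2006.

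[18] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower Bounds to Error Probability for Coding on Discrete Memoryless Channels, I and II," *Information and Control*, Vol. 10, 1967.

[19] F. Ye and Y. Fan, "Optimal Communication for Distributed Sparse Histogram Aggregation," arXiv:2611.04285, 2026.
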